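# Pre-activation dimension of random neuronal populations: an asymptotic Eckart–Young theorem for stable linear-nonlinear models

Claude

*Autonomous unpublished manuscript*

## Abstract

The firing rates of a neuronal population can span many more dimensions than the inputs that drive them. Schmutz et al. proposed to measure the dimension of these inputs by fitting the rates with a flexible encoder, $d$ latent variables, and a monotone linear-nonlinear readout. What is the best such fit, and are its pre-activations those of the neurons? We study both questions as $d\to\infty$, for populations with Gaussian weights, monotone Lipschitz activation functions, and latents satisfying a thin-shell condition. The fitted encoder and monotone links are arbitrary, except for a stability condition that allows a dynamic range of $\exp(d^{o(1)})$. We prove that no such model improves on principal component analysis of the hidden pre-activations, up to an error that is negligible for flat and power-law spectra. For latents uniform on the sphere in $\mathbb R^D$, the optimal explained variance is the neurons' centered, normalized random feature kernel at $d/D$. For ReLU neurons with a summable power-law spectrum, the optimal error is asymptotically half of the discarded pre-activation variance. Finally, when neurons share an activation function and the spectrum is nearly flat, every near-optimal model recovers the pre-activations as accurately as principal components do, up to a gain and an offset per neuron. This includes their subthreshold values.

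## 1 Introduction

Activity in mouse visual cortex has high linear dimension [1]. Schmutz et al. [2] showed that this observation leaves the dimension of the underlying latent variables undetermined, because neuronal nonlinearities can turn a few latents into a heavy-tailed covariance spectrum. They therefore introduced the *pre-activation dimension*, the linear dimension before the nonlinearity, and estimated it with the Neural Cross-Encoder (NCE). This method passes source neurons through a deep encoder to obtain $d$ latents, from which it predicts each target neuron by a weighted sum and a monotone function. About 7 latents sufficed for spontaneous activity, whereas natural images required about 94.

Two questions raised in [2] determine what these numbers mean. First, a poor fit with few latents does not show that a good one is impossible. For linear readouts, the Eckart–Young theorem [3] identifies the global optimum. With a nonlinear readout, an encoder might pack more than $d$ input dimensions into $d$ latents, and in some populations it can (Sec. 3.2). Second, the fitted pre-activations were proposed as estimates of membrane potentials. Yet rectified rates carry no direct information below threshold, and a learned link can absorb any monotone distortion above it.

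Here, we answer both questions for a class of random populations that contains the feedforward setup of [2, Sec. 3], in the limit of many latents. We first identify the global optimum over all numerically stable linear-nonlinear models (Theorem 1). It is attained, up to a small error, by the leading principal components of the *unobserved* pre-activations. The optimal error curve therefore measures their eigenspectrum. We then show that, for nearly flat spectra and a shared activation function, a model can approach this optimum only by reconstructing the pre-activations (Theorem 2). The weights are assumed Gaussian and the latents satisfy a thin-shell condition, but the encoder need not be smooth or even continuous.

## 2 Random Populations and Linear-Nonlinear Models

All objects may depend on $d$, and limits are taken as $d\to\infty$. We write $G$ for an independent standard normal variable.

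### 2.1 The population

A neuron has a weight vector $\xi\sim\mathcal N(0,I_D)$. A stimulus has an independent latent vector $z=\Sigma^{1/2}w$, where
$$\mathbb E\,ww^{\mathrm T}=I_D,\qquad \Sigma=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_D>0),\qquad \textstyle\sum_j\lambda_j=1 .$$
The dimension $D$ is finite but otherwise unrestricted, and $\lambda_j:=0$ for $j>D$. The pre-activation is $X=\xi\cdot z$ and the firing rate is $\phi_\xi(X)$. The activation function $\phi_\xi$ is nondecreasing and 1-Lipschitz, and may differ between neurons.

We assume throughout the *thin-shell condition*: for a constant $C_0$ independent of $d$, and every orthogonal projection $\Pi$,
$$\mathbb E\exp\Big[\big(|\Pi w|-\sqrt{\operatorname{rank}\Pi}\,\big)^2/C_0\Big]\le2. \tag{1}$$
This holds whenever convex 1-Lipschitz functions of $w$ have uniformly subgaussian fluctuations, for example when $w$ is Gaussian or uniform on a sphere. It also holds for independent, centered, uniformly subgaussian coordinates [4, Theorem 2.1].

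### 2.2 The fitted model

A *model with $d$ latents* consists of an encoder $h(z)\in\mathbb R^d$, readout weights $u(\xi)\in\mathbb R^d$, and nondecreasing links $\psi_\xi:\mathbb R\to\mathbb R$. These are arbitrary measurable functions. The encoder may also use independent noise, so any function of a noisy source population is allowed. The fitted pre-activation and the error are
$$Y:=u(\xi)\cdot h(z),\qquad R:=\mathbb E\big[(\phi_\xi(X)-\psi_\xi(Y))^2\big].$$

**Definition.** A sequence of models is *stable at scale* $s\in(0,1]$ if there are numbers $\delta\le s$ with $\log(1/\delta)\le d^{o(1)}$ such that
$$\mathbb EY^2\le1/\delta\qquad\text{and}\qquad \frac{\psi_\xi(Y+\delta)-\psi_\xi(Y-\delta)}{s}\to0\ \text{ in probability}. \tag{2}$$

This is a weak requirement. If $\mathbb EY^2$ and $1/s$ are at most $\exp(d^{o(1)})$, it holds for all links with Lipschitz constant at most $\exp(d^{o(1)})$. It also holds for the rectified powers of the NCE, with a fixed exponent $p>0$ and biases of that size. Step links qualify if $Y$ is rarely within $\delta$ of the threshold.

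Our benchmark is the *PCA model*, which keeps the first $d$ components of the pre-activation and averages over the rest:
$$X_d:=\sum_{j\le d}\xi_jz_j,\qquad t_d:=\sum_{j>d}\lambda_j,\qquad \psi^*_\xi(y):=\mathbb E\,\phi_\xi\big(y+\sqrt{t_d}\,G\big).$$
Its error is $R^*:=\mathbb E(\phi_\xi(X)-\psi^*_\xi(X_d))^2\le2t_d$. It is stable at every scale $s\ge\exp(-d^{o(1)})$.

## 3 The optimal error is set by the pre-activation eigenspectrum

**Theorem 1.** *In the setting of Sec. 2, let $d\le D$ and $s_d^2:=\sum_j\min(\lambda_j,\lambda_d)$. Every sequence of models with $d$ latents that is stable at scale $s_d$ satisfies*
$$R\ \ge\ R^*-o(s_d^2). \tag{3}$$

The proof is in Appendix D. Both sides of Eq. (3) use the same number of latents, and the constant in front of $R^*$ is 1.

### 3.1 Flat and power-law spectra

In two cases of interest, the optimum has a closed form (proofs in Appendix F). The first is the setup of [2, Sec. 3], with all of its activation functions.

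**Corollary 1.** *Let $z$ be uniform on $\mathbb S^{D-1}$, with $d\le D$ and $d/D\to\rho$. Let all neurons share a fixed nondecreasing, nonconstant $\phi$ with $\mathbb E\phi(G)^2<\infty$, not necessarily Lipschitz. Among models stable at scale 1, the largest limiting fraction of explained variance, $1-R/\operatorname{Var}\phi(G)$, is*
$$\kappa_\phi(\rho):=\operatorname{Corr}\big(\phi(G),\phi(G')\big),$$
*where $G,G'$ are jointly Gaussian standard normals with correlation $\rho$.*

For step and ReLU neurons, these are the centered and normalized arc-cosine kernels [5]:
$$\kappa_{\rm step}(\rho)=\frac2\pi\arcsin\rho,\qquad \kappa_{\rm ReLU}(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)-1}{\pi-1}.$$
Thus $o(D)$ latents explain a vanishing fraction of the variance. Explaining 95% of it takes about $0.96D$ latents for ReLU neurons and $0.997D$ for step neurons.

**Corollary 2.** *Let $\lambda_j\propto j^{-\beta}$ for a fixed $\beta>1$, let $D/d\to\infty$, and let $\phi(x)=\max(0,x)$. Among models stable at scale $s_d$, the optimal error is*
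$$\big(\tfrac12+o(1)\big)\sum_{j>d}\lambda_j .$$

The optimal error curve therefore has asymptotic log-log slope $1-\beta$. It reports the spectral exponent of a quantity that was never recorded.

### 3.2 Finite populations, and the role of the latent distribution

An encoder could be tailored to the particular neurons in a recording. Slightly more than $d^2$ target neurons prevent this.

**Proposition 1.** *Let $d\le D$, and let all neurons share a nondecreasing 1-Lipschitz $\phi:\mathbb R\to[0,1]$. Fix $\varepsilon>0$, draw $N\ge d^{2+\varepsilon}$ independent neurons $\xi_i$, and let $1\le\Gamma\le\exp(d^{o(1)})$. With probability tending to 1, every model with $|h|,|u_i|\le\Gamma$ and nondecreasing 1-Lipschitz links into $[0,1]$ satisfies*
$$\frac1N\sum_{i=1}^N\mathbb E_z\big[\phi(\xi_i\cdot z)-\psi_i(u_i\cdot h(z))\big]^2\ge R^*-o(1).$$

Some condition such as Eq. (1) is necessary. Let $z$ be uniform on the $D$ basis vectors, so that $\mathbb E zz^{\mathrm T}$ is the same as in Corollary 1, and take step neurons. Group the stimuli in triples, and encode each triple by three unit vectors at $120^\circ$ in its own plane. This uses $d=2D/3$ latents. With the link $\min(1,\max(0,y))$, a neuron can reproduce every binary pattern on a triple except $(1,1,1)$, where it makes one mistake. The error is $1/24$, so this model explains 83% of the variance. Corollary 1 would allow 46%.

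### 3.3 Why nonlinear encoders do not help

Nothing forces $Y$ to be Gaussian, and a link could exploit this. We remove the advantage by revealing a little information about the neuron and the stimulus.

A *kernel of rank at most $n$* is a function $\sum_{k\le n}a_k(\mathsf r)b_k(\mathsf c)$ of a row $\mathsf r$ and a column $\mathsf c$. Entropy $H$ is measured in nats.

**Proposition 2.** *Fix $r$, and let $\Lambda\to\infty$ with $\Lambda=n^{o(1)}$ as $n\to\infty$. Let $\mathsf r,\mathsf c$ be independent, and let $M_1,\dots,M_r$ be kernels of rank at most $n$ with $\mathbb EM_i^2\le e^{2\Lambda}$. For large $n$ there is a discrete random label $J$ such that:*

*(i) $\mathsf r$ and $\mathsf c$ are independent given $J$, and $H(J)\le n/\Lambda$.*

*(ii) With $Z_i:=(M_i-\mathbb E[M_i|J])/\sigma_i$ and $\sigma_i^2:=\operatorname{Var}(M_i|J)+e^{-2\Lambda}$, the bounded-Lipschitz distance between the law of $Z$ given $(J,\mathsf r)$ and $\mathcal N(0,\operatorname{Cov}(Z|J))$ tends to 0 in probability.*

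*The convergence is uniform over all such rows, columns and kernels.*

We call the values of $J$ *blocks*. Within a block, the true and fitted pre-activations are jointly Gaussian. A link then cannot predict more about $X$ than its linear regression on $Y$ contains. That regression has rank at most $d+1$, so the linear Eckart–Young theorem applies. Finally, Eq. (1) ensures that $o(d)$ nats of information can shrink only $o(d)$ directions of the latents.

## 4 Near-optimal models recover the pre-activations

The same argument identifies the cases of equality (proof in Appendix E). We now allow $d>D$.

**Theorem 2.** *In the setting of Sec. 2, let all neurons share a fixed nonconstant $\phi$. Suppose that*
$$\lambda_1\le d^{-1+o(1)}\qquad\text{and}\qquad t_d\to\tau^2<1 .$$
*Consider any sequence of models that is stable at scale 1 and has $R\le R^*+o(1)$. There are gains $a(\xi)>0$ and offsets $b(\xi)$, determined by $\psi_\xi$, $\phi$ and $\tau$, such that the law of*
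$$\big(X,\ a(\xi)Y+b(\xi)\big)\quad\text{given }\xi$$
*converges weakly, in probability, to that of $(A+B,A)$. Here $A\sim\mathcal N(0,1-\tau^2)$ and $B\sim\mathcal N(0,\tau^2)$ are independent. In particular, if $\tau=0$, then*
$$a(\xi)Y+b(\xi)-X\to0\quad\text{in probability}.$$

The limit is the same as for $(X,X_d)$. Thus a model trained on rates alone reconstructs the pre-activations as accurately as $d$ principal components of the pre-activations themselves. The recovery is affine, although the links were free to be any monotone functions.

For ReLU neurons with spherical latents and $D\le d\le D^{1+o(1)}$, every stable model with vanishing error therefore recovers the subthreshold pre-activations. Some bound on $\lambda_1$ is needed. With $D+D^3$ latents, $Y=X+X^3$ fits the rates exactly under a suitable link, and it is not affine in $X$.

## 5 Summary of Technical Contributions and Previous Works

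**Optimality of principal components** With a linear decoder, optimality follows from [3], and the corresponding training landscape was described in [6]. Sharp limits are known for two-layer autoencoders whose nonlinearity precedes a linear decoder [7]. Low-rank models followed by a nonlinearity are studied in [8, 9], with an emphasis on algorithms and on estimation when the model is correctly specified. The forward map from pre-activation spectra to post-activation spectra is studied in [2, 10]. Theorem 1 concerns the inverse problem, with too few latents for an exact fit and with no architecture imposed on the encoder. We know of no earlier determination of this optimum.

**Lower bounds under unknown monotone links** The closest work bounds the rank needed to reproduce an order or sign pattern. Its methods include oriented matroids [11], spectral inequalities [12] and topology [13]. Recent bounds tolerate errors but lose constant or polynomial factors in the dimension [14]. These results need no stability assumption. Under that assumption and for random populations, we obtain the whole tradeoff between dimension and mean squared error.

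**Identifiability** Post-nonlinear mixtures are identifiable under independence or structural assumptions [15, 16], and finite-sample bounds are available [17]. Theorem 2 treats growing dimension, arbitrary encoders, and activation functions that erase half of the input. It also applies when the best fit has an error of order one.

**Tools** Proposition 2 is an auxiliary result that combines several established ideas. Low-entropy decompositions go back to pinning lemmas [18, 19] and to Eldan [20], and repeated removal of a tilted piece is used by Austin [21]. Gaussian limits for projections and inner products appear in [22, 23]. Appendix B uses Stein's recursion and an information bound in the manner of [24]. The persistence of variance on large rectangles is the theme of [25], and the sampling argument for Proposition 1 follows [26]. We prove in full the versions that we need.

## 6 Discussion

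**What the error curve measures** For the populations studied here, the optimal error curve of a linear-nonlinear model is determined by principal component analysis before the nonlinearity. Greater depth in the encoder or greater flexibility in the links cannot lower it to leading order. This gives the pre-activation dimension a meaning that is independent of the fitting architecture.

**A prediction for voltage imaging** Theorem 2 sharpens the proposal of [2]. Suppose that its hypotheses hold and that the pre-activations are membrane potentials. A near-optimal fit to firing rates should then be affinely related to the potentials, with independent Gaussian residuals. The residual variance should equal the variance beyond their first $d$ principal components.

**Limitations** The results are asymptotic, and we give no rates at experimental values of $d$. We have not removed the stability condition, and we do not prove recovery for summable power-law spectra. We do not show that gradient descent finds the optimum. Whether cortical weights and latents satisfy our assumptions is an empirical question.

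# Appendix

We write $\|\cdot\|$ for the Frobenius norm of a matrix or tensor. We use the Donsker–Varadhan inequality, $\mathbb E_{\mu'}F\le\mathrm{KL}(\mu'\|\mu)+\log\mathbb E_\mu e^F$.

## A Decomposition into regular pieces

Call a centered random vector $U$ *$L$-regular* if, for all vectors $v$ and symmetric matrices $Q$,
$$\mathbb Ee^{\langle v,U\rangle}\le e^{L|v|^2/2},\qquad \operatorname{Var}(U^{\mathrm T}QU)\le3L^2\|Q\|^2 .$$
This property is preserved by linear contractions.

**Lemma 1.** *If $|U|^2\le M$ and $L>0$, there is a label $J$, generated from $U$ and independent randomness, such that $H(J)\le1+M/L$ and $U-\mathbb E[U|J]$ is $L$-regular given $J$.*

*Proof.* Let $\pi$ be any probability measure on the ball $|x|^2\le M$. Over vectors $c$ and symmetric matrices with $I/(2L)\preceq A\preceq2I/L$, maximize
$$\Phi(c,A):=\log\int e^{-(x-c)^{\mathrm T}A(x-c)}\,\mathrm d\pi-\tfrac32L^2\|A-I/L\|^2 .$$
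A maximizer exists because $\Phi\to-\infty$ as $|c|\to\infty$. Let $\omega(x)\in(0,1]$ be its integrand, and let $\mathbb E'$ denote expectation under the probability measure proportional to $\omega\pi$. Comparison with $(0,I/L)$ gives $\int\omega\,\mathrm d\pi\ge e^{-M/L}$.

Comparison of $c$ with $c+A^{-1}v/2$ gives
$$\mathbb E'e^{\langle v,x-c\rangle}\le e^{v^{\mathrm T}A^{-1}v/4}\le e^{L|v|^2/2}.$$
Hence the tilted measure has mean $c$ and covariance $S\preceq LI$.

The gradient of $\Phi$ in $A$ is $-S-3L^2(A-I/L)$. First-order optimality therefore says that $A$ is the Frobenius projection of $I/L-S/(3L^2)$ onto the constraint set. That matrix has eigenvalues in $[2/(3L),1/L]$, so $A$ is an interior point. Second-order optimality in the direction $Q$ now gives
$$\operatorname{Var}'\big((x-c)^{\mathrm T}Q(x-c)\big)\le3L^2\|Q\|^2.$$

Start with $\pi$ equal to the law of $U$, and set $J=1$ with probability $\omega(U)$. Otherwise, repeat the construction for the law of $U$ given rejection, with the label 2, and so on. Each stage accepts with conditional probability at least $e^{-M/L}$. Thus $\mathbb EJ\le e^{M/L}$, and $H(J)\le1+\log\mathbb EJ\le1+M/L$. $\square$

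## B Inner products of regular vectors

**Lemma 2.** *Let $L\ge1$, and let $U,V$ be independent and $L$-regular, with $|U|^2,|V|^2\le nL$. Put $W=\langle U,V\rangle/\sqrt n$ and $\sigma^2=\mathbb EW^2$. For every $k\ge1$ and all functions $|f_1|,|f_2|\le1$,*
$$\Big|\mathbb E\big[f_1(U)f_2(V)\big(W^k-\sigma^k\,\mathbb EG^k\big)\big]\Big|\le C_kL^{C_k}n^{-1/8},$$
*where $C_k$ depends only on $k$.*

*Proof.* The symbol $\lesssim$ hides factors $C_kL^{C_k}$. Put $u=U/\sqrt n$ and $S=\operatorname{Cov}V$. Then $|u|^2\le L$, $S\preceq LI$ and $\|S\|\lesssim\sqrt n$.

For any scalar function $q(V)$ with $\mathbb Eq^2\lesssim1$,
$$|\mathbb EqV|\lesssim1,\qquad\|\mathbb Eq(VV^{\mathrm T}-S)\|\lesssim1,\qquad\|\mathbb EqV^{\otimes j}\|\lesssim n^{j/4}\quad(j\le k). \tag{4}$$
The first two bounds follow from duality, Cauchy–Schwarz and regularity. For the third, take an independent copy $V'$. The squared norm equals $\mathbb Eq(V)q(V')\langle V,V'\rangle^j$, which is at most $\mathbb Eq^2\,(\mathbb E\langle V,V'\rangle^{2j})^{1/2}\lesssim n^{j/2}$.

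The first bound in Eq. (4), applied to both vectors, proves the case $k=1$. For $k\ge2$, define the polynomials
$$p(x):=\mathbb E\big[f_2\langle x,V\rangle^{k-2}\big],\qquad \Psi(x):=\mathbb E\big[f_2V\langle x,V\rangle^{k-1}\big]-(k-1)\,p(x)\,Sx .$$
Their key property is the cancellation in
$$\nabla\Psi=(k-1)\,\mathbb E\big[f_2(VV^{\mathrm T}-S)\langle x,V\rangle^{k-2}\big]-(k-1)\,Sx\otimes\nabla p .$$
For $|x|^2\le L$, the moments of $\langle x,V\rangle$ that occur are $\lesssim1$. Equation (4) therefore gives $|\Psi|\lesssim1$ and $\|\nabla\Psi\|\lesssim1$. For $j\ge2$, it gives
$$\|\nabla^j\Psi\|\lesssim n^{(j+1)/4}+\|\nabla^jp\|+\|S\|\,\|\nabla^{j-1}p\|\lesssim n^{(j+1)/4}.$$

Let $\eta=n^{-3/8}$ and $y=u+\eta\mathbf G$, where $\mathbf G$ is an independent standard Gaussian vector. With $\Delta$ the Laplacian, the polynomial $\tilde\Psi:=e^{-\eta^2\Delta/2}\Psi$ satisfies $\mathbb E[\tilde\Psi(y)|u]=\Psi(u)$. Its Hermite expansion in $\mathbf G$ gives
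$$\mathbb E\big[|\tilde\Psi(y)|^2\,\big|\,u\big]=\sum_j\frac{\eta^{2j}}{j!}\|\nabla^j\Psi(u)\|^2\lesssim1,$$
because $\eta^{2j}n^{(j+1)/2}=n^{(2-j)/4}\le1$ for $j\ge2$.

For every unit vector $e$, regularity gives $\mathbb E\exp(n\langle e,u\rangle^2/4L)\le\sqrt2$. Apply Donsker–Varadhan to the law of $u$ given $y$, and take the supremum over $e$:
$$\big|\mathbb E[f_1u\,|\,y]\big|^2\le\frac{4L}n\Big(1+\mathrm{KL}\big(\mathrm{Law}(u|y)\,\|\,\mathrm{Law}(u)\big)\Big).$$
The mean of this divergence is the mutual information $I(u;y)\le L/(2\eta^2)$. By Cauchy–Schwarz,
$$\big|\mathbb Ef_1\langle u,\Psi(u)\rangle\big|=\big|\mathbb E\langle\mathbb E[f_1u|y],\tilde\Psi(y)\rangle\big|\lesssim\frac1{\eta\sqrt n}=n^{-1/8}.$$

The left side equals $|\mathbb Ef_1f_2(W^k-(k-1)\,u^{\mathrm T}Su\,W^{k-2})|$. Moreover, $u^{\mathrm T}Su$ has mean $\sigma^2\lesssim1$ and variance at most $3L^2\|S\|^2/n^2\lesssim1/n$. Hence
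$$\big|\mathbb Ef_1f_2\big(W^k-(k-1)\sigma^2W^{k-2}\big)\big|\lesssim n^{-1/8}.$$
This is the recursion for Gaussian moments, and induction completes the proof. $\square$

## C Proof of Proposition 2

Set $K=\Lambda^3$, $L=K^2$ and $\varepsilon=K^{-2r-1}$. Constants may depend on $r$. We build $J$ in rounds. Each step reveals a possibly randomized function of the row alone or of the column alone, so conditional independence is preserved. A *discarded* block is not refined further.

**One round.** In the current block, define $\sigma_i$ and $Z_i$ as in the proposition. Each $Z_i$ has rank at most $n+1$ and $\mathbb EZ_i^2\le1$. Its singular value decomposition gives
$$Z_i=\langle U_i(\mathsf r),V_i(\mathsf c)\rangle/\sqrt n,\qquad\mathbb E|U_i|^2=\mathbb E|V_i|^2\le2n .$$
Concatenate these vectors into $U$ and $V$. Reveal whether $|U|^2$ or $|V|^2$ exceeds $nK$, and discard the block if so. This has probability $O(1/K)$.

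Next, reveal the labels of Lemma 1 for $U$ and $V$, each of entropy at most $1+n/K$. In the resulting block, the centered vectors $\tilde U,\tilde V$ satisfy the hypotheses of Lemma 2, and
$$Z_i=\text{const}+\alpha_i(\mathsf r)+\beta_i(\mathsf c)+W_i,$$
$$\alpha_i=\frac{\langle\tilde U_i,\mathbb EV_i\rangle}{\sqrt n},\qquad\beta_i=\frac{\langle\mathbb EU_i,\tilde V_i\rangle}{\sqrt n},\qquad W_i=\frac{\langle\tilde U_i,\tilde V_i\rangle}{\sqrt n}.$$
The last three terms have second moments at most $LK=K^3$.

Discard the event that some $|\alpha_i|$ or $|\beta_i|$ exceeds $K^2$. Otherwise, reveal all of them rounded to multiples of $\varepsilon$. There are $K^{O(1)}$ resulting cells on each side. By discarding the rarest cells, of total probability $O(1/K)$, we ensure that each remaining cell has probability at least $K^{-O(1)}=n^{-o(1)}$. In a remaining pair of cells, which we denote by $\mathcal C$,
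$$Z_i=\text{const}+W_i+O(\varepsilon). \tag{5}$$

Let $\mathbf N$ be the centered Gaussian vector with the covariance that $W$ had before the cells were revealed. Lemma 2 applies to $\sum_ia_iW_i$ whenever $|a_i|\le1$. By polarization, it therefore compares any fixed monomial $p(W)$ with $\mathbb Ep(\mathbf N)$. Take $f_2$ to be the indicator of the column cell, and $f_1$ the indicator of the row cell times a suitable sign. (Functions of the row or column can be replaced by their conditional expectations given $\tilde U$ or $\tilde V$.) Dividing by the probability of $\mathcal C$, we obtain
$$\mathbb E\Big[\,\big|\mathbb E[p(W)\,|\,\mathsf r,\mathcal C]-\mathbb Ep(\mathbf N)\big|\ \Big|\ \mathcal C\Big]\le n^{-1/8+o(1)}. \tag{6}$$

**Stopping.** Let $\sigma_i'$ and $Z_i'$ be the scales and normalized kernels in $\mathcal C$. Equations (5) and (6) give $\sigma_i'\le K^2\sigma_i$ for large $n$.

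If $\sigma_i'\ge K^{-2r}\sigma_i$ for every $i$, we stop. In that case,
$$Z_i'=(\sigma_i/\sigma_i')\,W_i+O(1/K).$$
The multipliers are $n^{o(1)}$. By Eq. (6), every fixed moment of $((\sigma_i/\sigma'_i)W_i)_i$ given the row agrees with that of a centered Gaussian, up to $o(1)$ in $L^1$. This Gaussian has covariance $\operatorname{Cov}(Z'|\mathcal C)+o(1)$, which is bounded. The method of moments gives (ii) in $\mathcal C$.

Otherwise, we start another round in $\mathcal C$. In that case,
$$\prod_i\sigma_i'\le K^{-2r}K^{2(r-1)}\prod_i\sigma_i=K^{-2}\prod_i\sigma_i .$$
This product starts below $(2e^\Lambda)^r$ and never falls below $e^{-r\Lambda}$, so there are $O(\Lambda)$ rounds.

The total discarded probability is $O(\Lambda/K)\to0$. The total entropy is $O(\Lambda)(n/K+\log K)\le n/\Lambda$. All estimates depend only on $n$, $\Lambda$ and $r$. $\square$

## D Proof of Theorem 1

We introduce a level $\theta$ and an information budget $\mathcal B$, so that the argument also serves Appendix E:

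- For Theorem 1, $\theta=\lambda_d$ and $\mathcal B=d$.
- For Theorem 2, $\theta=\lambda_1$ and $\mathcal B=\min(d,1/\lambda_1)$.

In both cases $\mathcal B=d^{1-o(1)}$. Put
$$\bar\lambda_j=\min(\lambda_j,\theta),\qquad s^2=\sum_j\bar\lambda_j,\qquad\bar\tau^2=t_d/s^2\le1 .$$
The models are stable at scale $s$, and $\bar\lambda_j\le s^2/j$. We write $o_P(1)$ for a quantity tending to 0 in probability.

**Step 1: flattening the leading components.** Write $\xi_j=\xi_j'+(\bar\lambda_j/\lambda_j)^{1/2}g_j$, where $g$ is standard Gaussian and $\xi'$ is an independent Gaussian vector with variances $1-\bar\lambda_j/\lambda_j$. Note that $\xi'_j=0$ for $j\ge d$.

Let $x_0$ be $\xi'\cdot z$ rounded to a multiple of $s/d$. Since $\mathbb E(\xi'\cdot z)^2\le1$, we have $H(x_0)=O(\log(d/s))\le d^{o(1)}$. Define
$$A=\frac1s\sum_{j\le d}\sqrt{\bar\lambda_j}\,g_jw_j,\qquad B_0=\frac1s\sum_{j>d}\sqrt{\lambda_j}\,g_jw_j .$$
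Then $X_d=x_0+sA+O(s/d)$ and $X=X_d+sB_0$.

**Step 2: reducing the rank of the tail.** Let $n=\lceil d\log d\rceil$. If $D>n$, realize $(g_j)_{j>n}$ as $P\tilde g/|\tilde g|$. Here $P$ is a $(D-n)\times n$ standard Gaussian matrix and $\tilde g\in\mathbb R^n$ is an independent standard Gaussian vector. The result has the correct law and is independent of $\tilde g$.

Let $B$ be $B_0$ with $|\tilde g|$ replaced by $\sqrt n$. Then $\mathbb E(B-B_0)^2\to0$, $\mathbb EB^2=\bar\tau^2$ and $\mathbb E(A+B)^2=1$. From now on, $g$ denotes $(g_1,\dots,g_n,\tilde g)$, and
$$A+B=g^{\mathrm T}Tw,\qquad T=\mathrm{diag}\big(\sqrt{\bar\lambda_j}/s\big)_{j\le n}\oplus T',\qquad T'=\frac{P^{\mathrm T}\mathrm{diag}(\sqrt{\lambda_j})_{j>n}}{s\sqrt n}.$$
If $D\le n$, take $B=B_0$ and omit $\tilde g$ and $T'$.

The variable $\|T\|^2$ has mean 1 and variance at most $2/n$. The Chevet–Gordon inequality [27] states that $\mathbb E\|MP\|_{\rm op}\le\|M\|+\sqrt n\|M\|_{\rm op}$ for a fixed matrix $M$. It gives $\mathbb E\|T'\|_{\rm op}\le2/\sqrt n$. The $k$ largest squared singular values $\mathrm{sv}_j(T)^2$ sum to at most $\sum_{j\le k}\bar\lambda_j/s^2+k\|T'\|_{\rm op}^2$. Consequently, for any $m=o(d)$,
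$$\sum_{j>d+m}\mathrm{sv}_j(T)^2\ge\bar\tau^2-o_P(1). \tag{7}$$

**Step 3: Gaussian blocks.** Choose $\Lambda=d^{o(1)}$ with $\Lambda\ge3\log(d/\delta)$ and $n/\Lambda=o(\mathcal B)$. Condition on $(\xi',P,x_0)$. The row $g$ and the column, consisting of $w$ and any encoder noise, remain independent. The kernels $A,B,Y$ have rank at most $2n$. By Markov's inequality, their conditional second moments are at most $e^{2\Lambda}$ with probability tending to 1.

Apply Proposition 2 on this event, and let $J$ comprise its label together with $(\xi',P,x_0)$. Since $(\xi',P)$ is independent of $(g,w)$,
$$I(g,w;J)\le H(x_0)+2n/\Lambda=o(\mathcal B).$$
Hence, with probability tending to 1, the laws of $g$ and $w$ given $J$ have divergence $o(\mathcal B)$ from their original laws.

**Step 4: blocks retain the tail variance.** Let $S_w=\mathbb E[ww^{\mathrm T}|J]$. Let $\Pi$ project onto the eigenspaces on which $S_w^{1/2}<1-\varepsilon$, and let $k$ be its rank. The triangle inequality in $L^2$, Eq. (1) and Donsker–Varadhan give
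$$\varepsilon^2k\le\mathbb E\big[(|\Pi w|-\sqrt k)^2\,\big|\,J\big]\le C_0(\mathrm{KL}+1).$$
The same argument applies to $S_g=\mathbb E[gg^{\mathrm T}|J]$. We can thus choose deterministic $\varepsilon\to0$ and $m=o(\mathcal B)$ such that, with probability tending to 1, both $S_w^{1/2}$ and $S_g^{1/2}$ have at most $m$ eigenvalues below $1-\varepsilon$.

In the block, the kernel $A+B$ has the singular values of $S_g^{1/2}TS_w^{1/2}$. Raising the small eigenvalues to $1-\varepsilon$ changes this product by a matrix of rank at most $2m$. Its $j$-th singular value is therefore at least $(1-\varepsilon)^2\,\mathrm{sv}_{j+2m}(T)$. By the linear Eckart–Young theorem,
$$\inf_{\operatorname{rank}M\le k}\mathbb E\big[(A+B-M)^2\,\big|\,J\big]\ge(1-\varepsilon)^4\sum_{j>k+2m}\mathrm{sv}_j(T)^2. \tag{8}$$
For $k=d+1$, the right side is at least $\bar\tau^2-o_P(1)$ by Eq. (7). Taking $M=a+bY$ and $M=a+(b+1)A$ yields
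$$\min_{a,b}\mathbb E\big[(A+B-a-bY)^2|J\big]\ge\bar\tau^2-o_P(1), \tag{9}$$
$$\min_{a,b}\mathbb E\big[(B-a-bA)^2|J\big]\ge\bar\tau^2-o_P(1). \tag{10}$$

The left side of Eq. (10) is at most $\mathbb E[B^2|J]$, whose mean is $\bar\tau^2$. Both quantities are therefore $\bar\tau^2+o_P(1)$. Since $\mathbb E[A^2|J]$ is tight, it follows that
$$\mathbb E[B|J]=o_P(1),\qquad\operatorname{Cov}(A,B|J)=o_P(1),\qquad\operatorname{Var}(B|J)=\bar\tau^2+o_P(1). \tag{11}$$

**Step 5: local coordinates.** Let $y_J=\mathbb E[Y|J]$ and $\sigma_J^2=\operatorname{Var}(Y|J)+e^{-2\Lambda}$. Define
$$C=\frac{Y-y_J}{\sigma_J},\qquad f(x)=\frac{\phi_\xi(x_0+sx)-\phi_\xi(x_0)}s,\qquad q(y)=\frac{\psi_\xi(y_J+\sigma_Jy)-\phi_\xi(x_0)}s .$$
If $\operatorname{Var}(Y|J)>e^{-\Lambda}$, then $\operatorname{Var}(C|J)\to1$.

In the remaining blocks, $\mathbb P(|Y-y_J|>\delta\,|\,J)\le e^{-\Lambda}/\delta^2\to0$. By stability, replacing $\psi_\xi(Y)$ with $\psi_\xi(y_J)$ there causes an error $s\,o_P(1)$. In those blocks, we redefine $q$ to be the constant $q(0)$ and $C$ to be an independent standard normal. Equation (9) then holds with $C$ in place of $Y$ in all cases.

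Given $(J,g)$, the functions $f$ and $q$ are deterministic. The function $f$ is 1-Lipschitz with $f(0)=0$, and $q$ is nondecreasing. The normalized residuals of the two models are
$$\ell:=\frac{\phi_\xi(X)-\psi_\xi(Y)}s=f(A+B)-q(C)+o_P(1),$$
$$\ell^*:=\frac{\phi_\xi(X)-\psi_\xi^*(X_d)}s=f(A+B)-\mathbb E_Gf(A+\bar\tau G)+o_P(1).$$
Also, $|\ell^*|\le|B_0|+1$. Since $B_0$ is Gaussian given $w$, we have $\mathbb EB_0^4\le3\max_j\mathbb Ew_j^4$, which is bounded by Eq. (1). Hence $\mathbb E(\ell^*)^4=O(1)$.

**Step 6: comparison within a block.** Put $e:=\mathbb E[\ell^2-(\ell^*)^2\,|\,J,g]$.

Call a sequence of values of $(J,g)$ *typical* if, along it, all the errors above vanish, the distance in Proposition 2(ii) vanishes, and $\mathbb E[A^2|J]$ and $\mathbb E[(\ell^*)^4|J,g]$ stay bounded. Errors that still depend on the column are required to vanish in conditional probability. Every sequence of events with probabilities bounded away from zero contains a typical sequence of values, by Markov's inequality.

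Along a typical sequence, pass to a subsequence on which the following hold:

- $\bar\tau$ converges to some $\tau$.
- $f$ converges locally uniformly.
- $q$ converges pointwise in $[-\infty,\infty]$, by Helly's theorem.
- The conditional law of $(A,B,C)$ converges to a Gaussian law, whose mean and covariance are the limits of those given $J$.

We keep the same letters for the limits. By Eqs. (9) and (11), $B\sim\mathcal N(0,\tau^2)$ is independent of $A$, the variable $C$ is standard normal, and $\operatorname{Var}(A+B|C)\ge\tau^2$.

The limit $q$ has only countably many discontinuities, and $C$ has no atoms. Skorokhod's representation and Fatou's lemma therefore give the first inequality in
$$\begin{aligned}\liminf\mathbb E[\ell^2|J,g]&\ge\mathbb E\big(f(A+B)-q(C)\big)^2\\&\ge\mathbb E\operatorname{Var}\big(f(A+B)\,|\,C\big)\\&\ge\mathbb E\operatorname{Var}\big(f(A+B)\,|\,A\big)=\lim\mathbb E[(\ell^*)^2|J,g].\end{aligned} \tag{12}$$
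The second inequality is the optimality of conditional expectation. For the third, $A+B$ is a function of $C$ plus independent Gaussian noise of variance at least $\tau^2$. Revealing all but $\tau^2$ of that noise can only lower the expected conditional variance, and it leaves the same joint law as $(A+B,A)$. The final equality uses the fourth-moment bound.

Thus the negative part of $e$ tends to 0 in probability. It is bounded by $\mathbb E[(\ell^*)^2|J,g]$, which is bounded in $L^2$, so it also tends to 0 in $L^1$. We conclude that $(R-R^*)/s^2=\mathbb Ee\ge-o(1)$. $\square$

## E Proof of Theorem 2

Use Appendix D with $\theta=\lambda_1$. Then $s=1$, $\xi'=0$, $x_0=0$ and $f=\phi-\phi(0)$. Near-optimality gives $\mathbb Ee\le o(1)$. Since the negative part of $e$ vanishes in $L^1$, we have $e=o_P(1)$.

Apply Eq. (8) with $k=1$. Because $m\lambda_1\to0$ and $m=o(d)$, the bound on singular values in Step 2 gives $\operatorname{Var}(A+B|J)\ge1-o_P(1)$. Since $\mathbb E(A+B)^2=1$, the block mean of $A+B$ tends to 0 and its block variance tends to 1, in probability. Include these facts and $e\to0$ in the definition of a typical sequence.

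In any subsequential limit of Step 6, $A+B$ is now standard normal, $A\sim\mathcal N(0,1-\tau^2)$, and every inequality in Eq. (12) is an equality. Let $\varrho$ be the correlation between $A+B$ and $C$. If $\hat\phi_k$ are the orthonormal Hermite coefficients of $\phi$, then
$$\operatorname{Var}\mathbb E[f(A+B)|C]=\sum_{k\ge1}\hat\phi_k^2\varrho^{2k}.$$
This is strictly increasing in $\varrho^2$, because $\phi$ is nonconstant. Equality in the third inequality of Eq. (12) forces $\varrho^2=1-\tau^2>0$. Equality in the second forces
$$q(C)=F(\varrho C)\quad\text{almost surely},\qquad F(x):=\mathbb Ef(x+\tau G).$$
The function $F$ is continuous, nondecreasing and nonconstant. Since $q$ is nondecreasing, $\varrho$ is positive and $q(y)=F(\varrho y)$ for every $y$. In particular, the blocks where $q$ was made constant do not occur. Moreover, $(A+B,\varrho C)$ has the law of $(A+B,A)$.

It remains to show that one gain and one offset work across all blocks. Choose $x_1<x_2$ at which $F$ takes values that it takes nowhere else. Such points exist because a monotone function has only countably many intervals of constancy. Define
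$$y_i(\xi):=\inf\{y:\psi_\xi(y)-\phi(0)>F(x_i)\},\qquad i=1,2 .$$
Let $y\mapsto a(\xi)y+b(\xi)$ be the affine map sending $y_i(\xi)$ to $x_i$. Take the identity if these two points are not finite and distinct. This map does not depend on the block.

Pointwise convergence of the local links to $F(\varrho\,\cdot)$ implies $(y_i(\xi)-y_J)/\sigma_J\to x_i/\varrho$. Hence
$$a(\xi)Y+b(\xi)=\varrho C+o_P(1).$$
Every typical sequence thus has a subsequence along which the conditional law of $(X,aY+b)$ has the stated limit. This proves convergence in probability given $(J,g)$. Since $\xi$ is a function of $(J,g)$, averaging gives convergence given $\xi$. $\square$

## F Proofs of the corollaries and of Proposition 1

**Corollary 1.** Here $s_d=1$ and $X$ is exactly standard normal. First let $\phi$ be Lipschitz. We may rescale its Lipschitz constant to 1. Given $z$, the variables $X_d$ and $X-X_d$ are independent centered Gaussians, whose variances converge in probability to $\rho$ and $1-\rho$. Hence
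$$R^*\to\sum_{k\ge1}\hat\phi_k^2(1-\rho^k)=\big(1-\kappa_\phi(\rho)\big)\operatorname{Var}\phi(G),$$
and Theorem 1 applies.

A general $\phi$ is a limit, in Gaussian $L^2$, of nondecreasing Lipschitz functions. Replacing $\phi$ by one of them changes $\sqrt R$ by at most their $L^2$ distance. This gives the bound. The PCA models of slowly converging approximations attain it. $\square$

**Corollary 2.** Here $s_d^2\asymp t_d\asymp d^{1-\beta}$, so it suffices to compute $R^*$. Given $z$, the variable $X_d$ is Gaussian with variance at least $\lambda_k\sum_{j\le k}w_j^2$, for each fixed $k\le d$. By Eq. (1), this is at least $\lambda_kk/4$ with probability $1-O(1/k)$. Since $\lambda_k$ is bounded below and $t_d\to0$, we get $|X_d|/\sqrt{t_d}\to\infty$ in probability. Therefore
$$\phi(X)-\psi^*(X_d)=(X-X_d)\mathbf 1\{X_d>0\}+\sqrt{t_d}\,o_P(1).$$
Given $z$, the sign of $X_d$ is symmetric and independent of $X-X_d$. The fourth-moment bound of Step 5 now gives $R^*=(\frac12+o(1))t_d$. $\square$

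**Proposition 1.** If $s_d\le1/d$, then $R^*\le2/d^2$ and the claim is immediate. Assume that $s_d>1/d$.

Round the encoder values to a finite set $\mathcal H$, and the pairs $(u_i,\psi_i)$ to a finite set $\mathcal P$ of admissible pairs, so that each prediction changes by $O(1/d)$. Both sets can be taken of size $\exp(d^{1+o(1)})$. Indeed, vectors need precision $1/(d\Gamma)$. A link on $[-\Gamma^2,\Gamma^2]$ is determined to accuracy $O(1/d)$ by the positions, rounded to $1/d$, at which it crosses the levels $j/d$.

Given a rounded model, sample $m=\lceil d^{1+\varepsilon/2}\rceil$ *anchor* neurons uniformly with replacement. Fix $z$. By Hoeffding's inequality and a union bound over $\mathcal H$, the anchors' average loss is uniformly within $o(1)$ of the average over all $N$ neurons, with probability $1-o(1)$. Averaging over $z$, we find a choice of anchors with the following property: replacing $h(z)$ by the minimizer of their loss over $\mathcal H$ raises the total error by at most $o(1)$.

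This new encoder is determined by the anchors' indices, their elements of $\mathcal P$, and their true weights. The number of choices of indices and elements is
$$(N|\mathcal P|)^m=\exp(o(N)).$$
Fix one choice, and condition on the anchors' weights. For every other neuron, consider the smallest error attainable over $\mathcal P$ with this encoder. These errors are independent and identically distributed in $[0,1]$.

Their mean is the error of a population model that is stable with $\delta=d^{-2}\Gamma^{-4}$. By Theorem 1, it is at least $R^*-o(1)$. This bound is uniform over encoders, since the theorem applies to every sequence of them. For each fixed $\eta>0$, Hoeffding's inequality bounds the probability of a downward deviation $\eta$ of the average by $\exp(-2\eta^2(N-m))$. A union bound over the $\exp(o(N))$ choices, together with $m=o(N)$, completes the proof. $\square$
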